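\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=(\alph*),leftmargin=*}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{condition}{Condition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fs}{f^{\star}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Solve}{\mathsf{Solve}}
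\newcommand{\con}{\mathrm{con}}

\title{The Communication Cost of Smoothness\\ in Kernel Quantile Learning over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that jointly fit a kernel quantile regression usually do not know the covariate distribution, and hence do not know the basis in which the target is smooth. We determine what this costs in communication. Each agent holds $n$ of $N$ observations with covariates in $\R^p$, each link carries $B$ bits, randomness is shared, and every agent must output an estimator. We assume a known eigenvalue decay exponent $\alpha>1$, a known source exponent $r\in[1/2,1]$, and standard bounds on the noise density. For every connected network and every bounded kernel with a Lipschitz feature map on a ball of radius at most $N^2$, we construct protocols whose squared error is at most
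\[
N^{-\kappa}+\min\{n^{-\kappa},\,(BJ^{2r-1})^{-\alpha}\},\qquad
\kappa=\frac{2r\alpha}{2r\alpha+1},\quad J=\min\{B,\ n^{1/\alpha}+B/p\},
\]
up to logarithmic factors. We prove a matching lower bound for all interactive protocols when the kernel is Gaussian, the radius is at least $N$, $p\ge2$, and the network has bounded minimum degree. In that setting, with small local samples and large $p$, the number of bits needed for the centralized rate \emph{increases} with smoothness, although it decreases when the covariate distribution is known. We also find the minimax risk under exact consensus, which can need polynomially more bits. The protocols are sequential, and one step is not computationally efficient.
\end{abstract}

\section{Introduction}

When observations are spread over a network, the accuracy available to an agent depends on how much its neighbours can tell it. For a parametric model it is clear what should be told. For a kernel model it is not, because the estimator is a combination of basis functions attached to observations that the agent has never seen.

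\citet{chang2026} study this problem for quantile regression (QR) in a reproducing kernel Hilbert space (RKHS). They smooth the check loss, pass to shared random features (RFs), and run a consensus algorithm on the coefficients. Suppose that the kernel eigenvalues decay as $j^{-\alpha}$ and that the target has source exponent $r\in[1/2,1]$. The centralized rate is then $N^{-\kappa}$, and the effective number of parameters is $d_N$, where
\[
\kappa=2r\alpha/(2r\alpha+1),\qquad d_N=N^{1/(2r\alpha+1)} .
\]
Their guarantee attains this rate when vectors of length about $d_N^{\alpha+2r-1}$ are exchanged at each iteration. This exceeds $d_N$ by a factor that grows with the smoothness of the target. The same feature count appears for least squares \citep{rudi2017}. One would like to know how much of the excess is due to RFs, how much to consensus, and how much no method can avoid.

We answer this question up to logarithmic factors, for all values of the local sample size, the dimension and the bit budget. The upper bounds hold for general kernels and networks. The matching lower bounds hold for the Gaussian kernel on a large domain in dimension $p\ge2$, on networks of bounded minimum degree. The error due to communication is $B^{-\alpha}J^{-\alpha(2r-1)}$, unless the purely local estimator is better. The factor $B^{-\alpha}$ is the error of describing a function in the unit ball of the RKHS with $B$ bits. Additional smoothness helps only through $J$, the number of eigendirections that an agent can locate. It locates $n^{1/\alpha}$ of them from its own covariates and $B/p$ from covariates sent to it, and it cannot use more than $B$. When the number of agents grows polynomially in $N$, the centralized rate therefore takes
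\begin{equation}\label{eq:Bstar}
B^\star=d_N\,\min\big\{p^{1/(2r)},\ 1+d_N/n^{1/\alpha}\big\}^{2r-1}
\end{equation}
bits per link, up to logarithmic factors. This is a total for the whole procedure. It ranges from $d_N$, which decreases in $r$, to $d_N^{2r}$, which increases in $r$.

The difficulty in attaining \eqref{eq:Bstar} is that the common model must have many more coefficients than the responses can determine. We fit it to denoised labels instead. These come from short-lived auxiliary models, each with its own RFs, whose approximation errors cancel on average. To make use of local covariates, we add one further function to the common model. A short message identifies it to any agent that has enough covariates of its own.

Our results connect two lines of work. Minimax rates under bit constraints are known for Sobolev and Besov classes \citep{zhu2018,szabo2020,cai2022,zaman2022,yuan2025}. In those problems a suitable basis is known in advance and a single centre forms the estimator, so the effect studied here does not arise. Kernel methods with an unknown design have been analysed through upper bounds for particular representations, namely Nystr\"om landmarks \citep{rudi2015} and shared RFs \citep{richards2020,xu2021,chang2026}. \citet{defilippis2024} show, under a concentration assumption, that the approximation error of RF ridge regression stops improving at $r=1/2$. Our lower bounds concern every protocol and every form of estimator. To our knowledge, no matching bounds were available for an unknown design and $r>1/2$. The tools that we borrow are credited where they are used.

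Section~\ref{sec:method} formulates the problem and gives a consensus protocol. Section~\ref{sec:enh} adds the use of local covariates. Section~\ref{sec:theory} states the results. The supplementary material that follows contains all proofs.

\emph{Notation.} Write $\ell=\lceil\log N\rceil$, and let $[t]_a$ be $t$ clipped to $[-a,a]$. The norm and inner product of $L^2=L^2(\PP_X)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$, and $\E_x$ denotes integration against $\PP_X$. Euclidean and operator norms are written $\|\cdot\|$, and $\|v\|_A^2=v^\top Av$. A scalar added to an operator stands for that multiple of the identity. The constants $c$, $C$, $N_0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\tau$ and the constants in Conditions~\ref{c:source} and~\ref{c:dens}. We assume $N\ge N_0$ throughout.

\section{Kernel Quantile Regression under a Bit Budget}\label{sec:method}

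Let $k$ be a continuous kernel on a closed ball $\cX\subset\R^p$, with RKHS $\cH$ and feature map $\Phi(x)=k(x,\cdot)$. The constants $\alpha,r,\underline c,\bar c,M_1$ used below are those of Section~\ref{sec:upper}.

\subsection{Problem Formulation}

The agents are the $m\ge2$ vertices of a connected undirected graph with minimum degree $D$. Each holds $n$ of $N=mn$ i.i.d.\ copies of $(x,y)$. The target $\fs$ is the conditional $\tau$-quantile of $y$ given $x$.

A \emph{protocol} has a fixed schedule of one-bit transmissions, with at most $B\ge1$ on each link. Each bit is a function of the sender's data, the bits it has received, and a public random variable $U$ that is independent of the data. Private randomness may be included in $U$. At the end, agent $j$ outputs a function $\hat f_j$, which need not lie in $\cH$. The number of rounds and the local computation are unrestricted. The protocol may depend on the graph, the kernel and the constants of the model, but not on the law of $(x,y)$. The minimax risk is
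\[
\fR=\inf_{\text{protocols}}\ \sup_{\PP}\ \max_{j\le m}\ \E\|\hat f_j-\fs\|_2^2 ,
\]
where $\PP$ ranges over the laws satisfying Conditions~\ref{c:source} and~\ref{c:dens}. A \emph{consensus protocol} has $\hat f_1=\dots=\hat f_m$ for every data set and every $U$. Restricting the infimum to such protocols defines $\fR_\con$.

Our learning routine reads the observations once, in order, and keeps a small state. To run it on the network, we order the observations along a depth-first traversal of a spanning tree and pass the state along the traversal. Each link is crossed at most twice.

\subsection{Gaussian Random Features}

There are two real tuning parameters, $1\le J\le b$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
d=(bJ^{2r-1})^{1/(2r)},\qquad \lambda=d^{-\alpha},\qquad \lambda_b=b^{-\alpha},\qquad \nu=J^{-\alpha},\\
\eta=\lambda^{2r}=\lambda_b\,\nu^{2r-1},\qquad L=\lceil\ell^2b\rceil .
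\end{gathered}
\end{equation}
The target accuracy is $\eta$. Note that $J\le d\le b\le d^{2r}$ and $\eta\le\lambda_b\le\lambda\le\nu\le1$.

Fix an orthonormal basis $(\chi_i)$ of $\cH$. For independent standard normal $Z_i$, the series $W(x)=\sum_iZ_i\chi_i(x)$ is a centred Gaussian process with covariance $k$. Divergent series are set to zero. From independent public copies $W_1,\dots,W_L$, define
\[
\tilde\phi(x)=L^{-1/2}(W_1(x),\dots,W_L(x))^\top,\qquad
\phi(x)=\tilde\phi(x)\,1\{\|\tilde\phi(x)\|\le2\}.
\]
We call $\phi$ an \emph{RF map}. Drawing a new one requires no communication.

\subsection{Learning by Distillation}

Suppose that all agents know an offset $w:\cX\to[-N,N]$ and a feature map $\psi$ of dimension at most $2L$ with $\|\psi\|\le3$. The common model is $F_\beta=w+\beta^\top\psi$. Fitting all its coefficients to the responses would give variance of order $L/N$, and we can afford only $d/N$. We therefore fit it to the predictions of many \emph{teachers}, in the spirit of model compression \citep{bucilua2006}. Put
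\[
\rho=1-\frac{\underline c\,\min(1,M_1/2)}{\bar c},\quad \delta=\frac{1-\rho}8,\quad
T=\Big\lceil\frac{4\ell}{1-\rho}\Big\rceil,\quad K=\Big\lceil\frac L\lambda\Big\rceil,\quad
M=\Big\lceil\frac{\ell d\lambda}{\eta L}\Big\rceil .
\]

Covariance matrices are too large to transmit, so we invert them stochastically, as in \citet{frostig2015}. The routine $\Solve(\psi,\zeta,g)$ reads $S=\lceil80/(\delta^4\zeta)\rceil$ unused covariates, computes
\[
v_0=0,\qquad v_i=v_{i-1}-\frac{\delta^2}{40}\big[\{\psi(x_i)\psi(x_i)^\top+\zeta\}v_{i-1}-g\big],
\]
and returns $S^{-1}\sum_{i<S}v_i$. The check loss enters through a bounded pseudo-response. A similar reduction to least squares is used by \citet{chen2020}. In Algorithm~\ref{alg}, each occurrence of $\PP_K$ is an average over the next $K$ unused observations.

\begin{algorithm}[!ht]
\caption{One-pass Quantile Learning by Distillation.}\label{alg}
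\small
\begin{enumerate}[label=\arabic*:,leftmargin=2.4em,nosep]
\item \textbf{Input}: offset $w$ and feature map $\psi$. Set $\beta=0$.
\item \textbf{repeat} $T$ times (each repetition is an \emph{epoch}):
\item \quad Define $z(x,y)=[F_\beta(x)]_1+\bar c^{-1}\big(\tau-1\{y\le[F_\beta(x)]_1\}\big)$, and set $g=\eta\beta$.
\item \quad \textbf{for} $a=1,\dots,M$:
\item \qquad Draw a new RF map $\phi$, and set $\gamma=0\in\R^L$.
\item \qquad \textbf{repeat} $T$ times: $\gamma\leftarrow\gamma-\Solve\big(\phi,\lambda,\ \PP_K\{(\gamma^\top\phi-z)\phi\}+\lambda\gamma\big)$.
\item \qquad With the teacher $h_a=\gamma^\top\phi$, set $g\leftarrow g+M^{-1}\PP_K\{(F_\beta-h_a)\psi\}$. Discard $h_a$.
\item \quad $\beta\leftarrow\beta-\Solve(\psi,\eta,g)$.
\item \textbf{Output}: $\hat f=[F_\beta]_1$. Stored numbers are rounded to $O(\ell^2)$ bits throughout.
\end{enumerate}
\end{algorithm}

\subsection{Implementation with Landmarks}

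Protocol~I first selects a few landmarks, by the rejection form of randomly pivoted Cholesky \citep{epperly2023,chen2025}. Round each of the first $\lceil J^\alpha\rceil$ covariates to the nearest point $\bar x$ of a fixed minimal $N^{-1/2}$-net of $\cX$. Accept $\bar x$ with probability $\|Q\Phi(\bar x)\|_\cH^2$, where $Q$ projects onto the orthogonal complement of the features of the points accepted so far. Stop accepting after $\lfloor\ell^2J\rfloor$ landmarks. If $J=1$, select none.

Let $\psi_0(x)$ be the coordinate vector of $(I-Q)\Phi(x)$ in the Gram--Schmidt basis of the landmarks. The protocol runs Algorithm~\ref{alg} with $w=0$ and $\psi=(\psi_0,\phi)$ for a new RF map $\phi$. The landmarks and the final $\beta$ are broadcast, so this is a consensus protocol. When $J>1$ it reveals some rounded covariates.

\section{An Enhanced Protocol Using Local Covariates}\label{sec:enh}

\subsection{The Anchored Protocol}

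An agent with $J^\alpha$ covariates can approximate $\fs$ in their span with squared $\cH$-error about $s^2=\nu^{2r-1}$. These spans differ between agents. Protocol~II turns them into one common function, the \emph{anchor}, by coding with side information \citep{wyner1976}. Sending a random draw at a cost set by a likelihood ratio is familiar from \citet{braverman2014} and \citet{havasi2019}.

We use the following result. Let $(U_i,t_i)$ be a Poisson process with intensity $\mathbb M\times\mathrm{Leb}_{(0,\infty)}$, where $\mathbb M$ is a probability measure on a Polish space. For a probability measure $P\ll\mathbb M$, let $U_P$ be the point $U_i$ that minimizes $t_i/(\mathrm dP/\mathrm d\mathbb M)(U_i)$. Then $U_P\sim P$. For another probability measure $P'\ll\mathbb M$, the Poisson matching lemma \citep[Lemma~1]{li2021} gives
\begin{equation}\label{eq:pml}
\PP(U_{P'}\ne U_P\mid U_P)\le\frac{(\mathrm dP/\mathrm d\mathbb M)(U_P)}{(\mathrm dP'/\mathrm d\mathbb M)(U_P)} .
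\end{equation}
For $\theta\in\cH$, let $\Gamma_\theta$ be the law of the sequence $(\langle\theta,\chi_i\rangle_\cH+\sigma Z_i)_i$, where $\sigma^2=s^2/b$. These laws are mutually equivalent by the Cameron--Martin theorem. We take $\mathbb M=\Gamma_0\times\mathrm{Unif}\{0,1\}^L$.

Each agent $j\ge2$ reserves one batch of $\lceil\ell^2J^\alpha\rceil$ covariates, and agent~1 reserves $\ell$ such batches. The other observations form the stream. For a batch, let $\hat\Sigma$ be the average of $\Phi(x)\otimes\Phi(x)$. Agent $j\ge2$ takes the span of the eigenvectors of its $\hat\Sigma$ with eigenvalue above $\nu$. It forms a minimal $s$-net $\cC_j$ of the ball of radius $s\sqrt{12N}$ in that span, and sets $\bar\Gamma_j=|\cC_j|^{-1}\sum_{\theta\in\cC_j}\Gamma_\theta$.

Starting from $f_0=0$, round $t=1,\dots,\ell$ has four steps.
\begin{enumerate}
\item Agent~1 uses its $t$-th batch to compute the minimum-norm solution $\theta_t$ of
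\begin{equation}\label{eq:proj}
\min_{\theta\in\cH}\ \sum_{x\in\text{batch}}\{\theta(x)-f_{t-1}(x)\}^2
\quad\text{s.t.}\quad \langle\theta,(I+\hat\Sigma/\nu)^{-1}\theta\rangle_\cH\le2s^2 .
\end{equation}
\item Using a new public Poisson process, it computes $(\mathsf w,\mathsf m)=U_{\Gamma_{\theta_t}\times\mathrm{Unif}}$. It broadcasts only the $L$-bit label $\mathsf m$.
\item Agent $j\ge2$ takes the first component of $U_{\bar\Gamma_j\times\delta_{\mathsf m}}$ as its copy of $\mathsf w$, where $\delta_{\mathsf m}$ is the point mass at $\mathsf m$. Each agent forms the anchor $w=[\sum_i\mathsf w_i\chi_i]_N$ from its copy.
\item The network runs Algorithm~\ref{alg} on unused observations, with offset $w$ and a new RF map as $\psi$. It broadcasts $\beta$, and the output is $f_t$.
\end{enumerate}
Each agent returns its copy of $f_\ell$. No covariate is transmitted.

\subsection{Comparison with Existing Methods}

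Table~\ref{tab} lists sizes that suffice for the centralized rate. The second and third rows are least-squares results, and they count only the description of one fitted model. The last two rows count all traffic on a link. For $r=1$ and $\alpha=2$, the first row is $N^{3/5}$ numbers per iteration, whereas \eqref{eq:Bstar} is $N^{1/5}\min\{\sqrt p,\,1+N^{1/5}/\sqrt n\}$ bits in total. In exchange, our protocols visit the agents one after another, and the Poisson search is not computationally efficient.

\begin{table}[!ht]
\centering\small
\caption{Sufficient sizes for the centralized rate, with logarithmic factors omitted.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Method & Size & Unit\\
\midrule
Shared RFs \citep{chang2026} & $d_N^{\alpha+2r-1}$ & numbers per iteration\\
Design-dependent RFs \citep{rudi2017} & $d_N^{1+\alpha(2r-1)}$ & numbers per model\\
Nystr\"om landmarks \citep{rudi2015} & $d_N\,p$ & numbers per model\\
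Protocol I & $d_N\min\{p^{1/(2r)},d_N\}^{2r-1}$ & bits per link\\
Protocol II & $d_N(1+d_N/n^{1/\alpha})^{2r-1}$ & bits per link\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}\label{sec:theory}

Let $\cT$ be the integral operator of $k$ on $L^2$, with positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $e_j$. The operator $\Sigma=\E_x\{\Phi(x)\otimes\Phi(x)\}$ on $\cH$ has the same positive eigenvalues. Write $\cN(\zeta)=\sum_j\mu_j/(\mu_j+\zeta)$.

\subsection{Risk Bounds for the Two Protocols}\label{sec:upper}

\begin{condition}[Kernel]\label{c:ker}
The set $\cX$ is the centred ball of radius $R\le N^2$ in $\R^p$. For all $x,x'\in\cX$, $k(x,x)\le1$ and $\|\Phi(x)-\Phi(x')\|_\cH\le\|x-x'\|$.
\end{condition}

\begin{condition}[Capacity and source]\label{c:source}
For constants $\alpha>1$, $C_0\ge1$ and $r\in[1/2,1]$, we have $\mu_j\le C_0j^{-\alpha}$ for all $j$, and $\fs=\cT^rg^\star$ with $\|g^\star\|_2\le1$.
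\end{condition}

\begin{condition}[Conditional density]\label{c:dens}
Given $x$, the variable $y-\fs(x)$ has a density that is at most $\bar c$ on $\R$ and at least $\underline c>0$ on $[-M_1,M_1]$, where $M_1>0$.
\end{condition}

Condition~\ref{c:source} is the usual one in kernel regression \citep{caponnetto2007}. Nothing else is assumed about $\PP_X$. The noise needs neither moments nor a differentiable density.

\begin{thm}\label{thm:up}
Suppose that Conditions~\ref{c:ker}--\ref{c:dens} hold. Let $1\le J\le b$ satisfy $\ell^6d^{2r\alpha+1}\le N$, with $d$ as in \eqref{eq:par}. On every connected network, the bound
\[
\max_{j\le m}\ \E\|\hat f_j-\fs\|_2^2\lesssim(bJ^{2r-1})^{-\alpha}
\]
is attained in each of the following ways.
\begin{enumerate}
\item Protocol~I attains it with $O\{\ell^4(b+pJ)\}$ bits per link, and with $O(\ell^4b)$ bits if $J=1$.
\item If $J\le b/\ell$ and $n\ge\ell^4J^\alpha$, then Protocol~II attains it with $O(\ell^5b)$ bits per link.
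\end{enumerate}
\end{thm}

\subsection{The Minimax Risk over Networks}

Define
\[
\begin{gathered}
\Psi(B)=\min\Big\{n^{-\kappa},\ B^{-\alpha}\min(B,\ n^{1/\alpha}+B/p)^{-\alpha(2r-1)}\Big\},\\
\Psi_\con(B)=B^{-\alpha}(1+B/p)^{-\alpha(2r-1)} .
\end{gathered}
\]

\begin{thm}\label{thm:rate}
Under Condition~\ref{c:ker}, for every connected network and all $n,p,B\ge1$,
\[
\fR\le\ell^C\{N^{-\kappa}+\Psi(B)\},\qquad \fR_\con\le\ell^C\{N^{-\kappa}+\Psi_\con(B)\}.
\]
\end{thm}

\begin{thm}\label{thm:low}
Let $k(x,x')=\exp(-\|x-x'\|^2/2)$, $p\ge2$ and $N\le R\le N^2$. Suppose that the constants in Condition~\ref{c:dens} admit normal noise with unit variance and $\tau$-quantile zero. For every network with minimum degree $D$ and all $n,B\ge1$,
\[
\fR\gtrsim N^{-\kappa}+\Psi(DB),\qquad \fR_\con\gtrsim N^{-\kappa}+\Psi_\con(DB).
\]
\end{thm}

The Gaussian kernel satisfies Condition~\ref{c:ker}. Replacing $B$ by $DB$ changes $\Psi$ and $\Psi_\con$ by a factor of at most $D^{2r\alpha}$. The two theorems therefore match up to logarithmic factors whenever $D$ is bounded, which covers all trees and all planar networks. A large radius is equivalent to a small kernel bandwidth. Some assumption of this kind is needed, because for fixed $p$ and $R$ the Gaussian eigenvalues decay faster than any power.

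We record four consequences in the setting of Theorem~\ref{thm:low}, with $D$ bounded and $m$ at least a fixed positive power of $N$. Logarithmic factors are ignored in both bits and risk.

First, the centralized rate is attainable exactly when $B\min(B,\,n^{1/\alpha}+B/p)^{2r-1}\ge d_N^{2r}$. Solving for $B$ gives \eqref{eq:Bstar}.

Second, communication saturates at $r=1/2$. If $n$ is bounded and $p\ge B$, the risk is $N^{-\kappa}+B^{-\alpha}$ for every $r$. If $\PP_X$ were known, it would be at most $N^{-\kappa}+B^{-2r\alpha}$; see the end of Section~\ref{s:alg}. For $r>1/2$ and $p\ge d_N^{2r}$, the known-design cost of $d_N$ bits is enough if and only if $n\ge d_N^\alpha$.

Third, exact consensus has a price. It takes $d_N\min\{p^{1/(2r)},d_N\}^{2r-1}$ bits, whatever the value of $n$. For $r=1$, $p\ge d_N^2$ and $n\ge d_N^\alpha$, this is the square of the cost without consensus. The price comes from requiring agreement on every data set, since the agents in Protocol~II agree with probability tending to one.

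Fourth, the same formula governs memory and model size. Protocol~I is a one-pass algorithm, and the proof for $\fR_\con$ applies to any estimator that takes at most $2^B$ values given $U$. With free public randomness, $N^{-\kappa}+\Psi_\con(B)$ is thus also the minimax risk of one-pass learning with $B$ bits of memory, and of centralized estimators stored in $B$ bits.

\appendix
\section*{Supplementary Material}

In Sections~\ref{s:aux}--\ref{s:up}, Conditions~\ref{c:ker}--\ref{c:dens} hold and $\ell^6d^{2r\alpha+1}\le N$. Hence $\eta\ge1/N$ and $\ell^2\le L\le N$. A quantity is \emph{negligible} if it is $O(N^{-a})$ for every fixed $a$, uniformly over the model. For example, $e^{-c\ell^2}$ is negligible.

\section{Auxiliary Results}\label{s:aux}

We identify $\fs$ with its minimum-norm representative in $\cH$. Its coordinates in the eigenbasis of $\Sigma$ are $\mu_j^{r-1/2}\langle g^\star,e_j\rangle$, so $\sup_x|\fs(x)|\le\|\fs\|_\cH\le1$. Put $g_\lambda=(\cT+\lambda)^{-1}\fs$ and $f_\lambda=\cT g_\lambda$. Condition~\ref{c:source} and the inequality $u^a\le1+u$ for $u\ge0$, $a\in[0,1]$ give, for $\zeta,t>0$,
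\begin{equation}\label{eq:basic}
\begin{gathered}
\cN(\zeta)\lesssim\zeta^{-1/\alpha},\qquad
\langle\fs,(I+t\Sigma)^{-1}\fs\rangle_\cH\le t^{-(2r-1)},\\
\|f_\lambda-\fs\|_2^2\le\eta,\qquad
\langle g_\lambda,(\cT+\lambda)g_\lambda\rangle\le1 .
\end{gathered}
\end{equation}
We also use that $\langle v,(\cT+\zeta)^{-1}v\rangle\le\|v\|_\cH^2$ for $v\in\cH$.

\begin{lem}\label{l:solve}
Let $\|\psi\|\le3$, $0<\zeta\le1$ and $A=\E_x(\psi\psi^\top)+\zeta$. Then $\Solve(\psi,\zeta,g)=Hg$ for a random matrix $H$ that depends only on the covariates read. Moreover, $\|H\|\le1/\zeta$ and
\[
\E\|Hg-A^{-1}g\|_A^2\le\delta^2\|g\|_{A^{-1}}^2\quad\text{for every fixed }g.
\]
If $v^+=v-H(Av+\xi)$ and $(v,\xi)$ is independent of $H$, then
\begin{equation}\label{eq:step}
(\E\|v^+\|_A^2)^{1/2}\le\delta(\E\|v\|_A^2)^{1/2}+(1+\delta)(\E\|\xi\|_{A^{-1}}^2)^{1/2}.
\end{equation}
\end{lem}

\begin{proof}
Put $t=\delta^2/40$ and $A_i=\psi(x_i)\psi(x_i)^\top+\zeta$. Then $\zeta\preceq A_i\preceq10$, so $\|I-tA_i\|\le1-t\zeta$. The iterates are therefore linear in $g$ with norm at most $\|g\|/\zeta$. Let $v^*=A^{-1}g$ and $u_i=v_i-v^*$, so that $u_i=u_{i-1}-t\{A_iu_{i-1}+(A_i-A)v^*\}$. Since $\E(A_i-A)^2\preceq\E A_i^2\preceq10A$,
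\[
\E\|u_i\|^2\le\E\|u_{i-1}\|^2-2t\,\E\|u_{i-1}\|_A^2+20t^2\big(\E\|u_{i-1}\|_A^2+\|v^*\|_A^2\big).
\]
Sum over $i\le S$, and use $20t\le1$ and $\|v^*\|^2\le\|v^*\|_A^2/\zeta$. By convexity,
\[
\E\|Hg-v^*\|_A^2\le\{(tS\zeta)^{-1}+20t\}\|v^*\|_A^2\le\delta^2\|g\|_{A^{-1}}^2 .
\]
Finally, \eqref{eq:step} follows from $v^+=-(H-A^{-1})(Av+\xi)-A^{-1}\xi$ and Minkowski's inequality.
\end{proof}

For an RF map $\phi$, write
\[
A_\phi=\E_x(\phi\phi^\top)+\lambda,\qquad \gamma_\phi(f)=A_\phi^{-1}\E_x(\phi f),\qquad \Pi_\phi f=\gamma_\phi(f)^\top\phi .
\]
As an operator on $L^2$, $0\preceq\Pi_\phi\preceq I$. Part (b) of the next lemma is the reason for using many teachers. The symmetry argument behind it appears in \citet{jacot2020}.

\begin{lem}\label{l:rf}
With expectations taken over $\phi$, the following bounds hold.
\begin{enumerate}
\item For each $f\in L^2$, $\ \E\min_\beta\{\|f-\beta^\top\phi\|_2^2+\lambda_b\|\beta\|^2\}\lesssim\lambda_b\langle f,(\cT+\lambda_b)^{-1}f\rangle$.
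\item $\|\E\Pi_\phi\fs-\fs\|_2^2\lesssim\eta$.
\item $\E\|\Pi_\phi\fs-f_\lambda\|_2^2\lesssim\lambda d/L$ and $\sup_x\E\{\Pi_\phi\fs(x)-f_\lambda(x)\}^2\lesssim d/L$.
\item $\E\,\E_x(\phi^\top A_\phi^{-1}\phi)\lesssim d$.
\end{enumerate}
\end{lem}

\begin{proof}
Define $V,\tilde V:\R^L\to L^2$ by $V\beta=\beta^\top\phi$ and $\tilde V\beta=\beta^\top\tilde\phi$. The operator $\tilde\cT=\tilde V\tilde V^*$ is the sample covariance of $W_1,\dots,W_L$, which are centred Gaussian elements of $L^2$ with covariance $\cT$. For $\zeta\in\{\lambda,\lambda_b\}$, let
\[
\Delta_\zeta=(\cT+\zeta)^{-1/2}(\tilde\cT-\cT)(\cT+\zeta)^{-1/2}.
\]
We use the following bound of \citet{koltchinskii2017}. For a Gaussian covariance of norm at most $1$ and trace at most $a$, and for $t\ge1$, the sample covariance of $L$ draws has operator-norm error at most $C\{\sqrt{(a+t)/L}+(a+t)/L\}$ with probability at least $1-e^{-t}$. Here $a=\cN(\zeta)\lesssim L/\ell^2$. Thus $\E\|\Delta_\lambda\|^2\lesssim d/L$, and $\|\Delta_\zeta\|\le1/2$ with probability at least $1-e^{-cL}$.

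A chi-square tail bound gives $\E\|V-\tilde V\|^2\le\E\,\E_x\|\phi-\tilde\phi\|^2\lesssim e^{-cL}$. By Markov's inequality, there is an event $\Omega$, whose complement has negligible probability, on which $\|V-\tilde V\|$ is negligible and
\begin{equation}\label{eq:spec}
(\tilde\cT+\zeta)^{-1}\preceq2(\cT+\zeta)^{-1}\quad\text{for }\zeta\in\{\lambda,\lambda_b\}.
\end{equation}

(a) With $\tilde\phi$ in place of $\phi$, the minimum equals $\lambda_b\langle f,(\tilde\cT+\lambda_b)^{-1}f\rangle$. On $\Omega$ we have $2\|V-\tilde V\|^2\le\lambda_b$, so returning to $\phi$ at most doubles the objective, and \eqref{eq:spec} applies. Off $\Omega$, the minimum is at most $\|f\|_2^2\le2\langle f,(\cT+\lambda_b)^{-1}f\rangle$, and $\PP(\Omega^c)\le\lambda_b$.

For (b) and (c), let $\tilde g=(\tilde\cT+\lambda)^{-1}\fs$. We have $\gamma_\phi(\fs)=V^*(VV^*+\lambda)^{-1}\fs$, $\|V\|\le2$ and $\lambda\ge1/N$. By the resolvent identity, both $\|\gamma_\phi(\fs)-\tilde V^*\tilde g\|$ and $\|\Pi_\phi\fs-\tilde\cT\tilde g\|_2$ are negligible on $\Omega$. On every outcome, $\Pi_\phi\fs$ and $\tilde\cT\tilde g$ have $L^2$ norm at most $1$, $|\Pi_\phi\fs(x)|\le\lambda^{-1/2}$, and $|f_\lambda(x)|\le1$. Events of negligible probability can therefore be ignored.

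(b) The law of $\tilde\cT$ is invariant under conjugation by the reflection that changes the sign of $e_j$ and fixes its orthogonal complement. So $\E\lambda(\tilde\cT+\lambda)^{-1}$ commutes with this reflection, and $e_j$ is one of its eigenvectors. By \eqref{eq:spec}, the eigenvalue lies between $0$ and $2\lambda/(\mu_j+\lambda)+\PP(\Omega^c)\le3\lambda/(\mu_j+\lambda)$. Since $\fs-\tilde\cT\tilde g=\lambda\tilde g$,
\[
\|\fs-\E\tilde\cT\tilde g\|_2\le\sup_j\frac{3\lambda\mu_j^r}{\mu_j+\lambda}\le3\lambda^r .
\]

(c) We have $\tilde g-g_\lambda=-(\tilde\cT+\lambda)^{-1}(\tilde\cT-\cT)g_\lambda$. On $\Omega$, \eqref{eq:basic} and \eqref{eq:spec} give
\begin{equation}\label{eq:dual}
\|\tilde V^*(\tilde g-g_\lambda)\|^2+\lambda\|\tilde g-g_\lambda\|_2^2
=\|(\tilde\cT+\lambda)^{1/2}(\tilde g-g_\lambda)\|_2^2\le2\|\Delta_\lambda\|^2 .
\end{equation}
The first claim follows because $\tilde\cT\tilde g-f_\lambda=-\lambda(\tilde g-g_\lambda)$. For the second, fix $x$. Outside an event of negligible probability, $\phi(x)=\tilde\phi(x)$. Also
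\[
(\tilde V^*\tilde g)^\top\tilde\phi(x)-f_\lambda(x)
=\{\tilde V^*(\tilde g-g_\lambda)\}^\top\tilde\phi(x)
+\frac1L\sum_{l=1}^L\{\langle W_l,g_\lambda\rangle W_l(x)-f_\lambda(x)\}.
\]
On $\Omega\cap\{\|\tilde\phi(x)\|\le2\}$, the square of the first term is at most $8\|\Delta_\lambda\|^2$ by \eqref{eq:dual}. The second term averages $L$ independent centred products of two jointly normal variables with variances at most $1$. Its variance is at most $2/L$.

(d) Truncation decreases $\E_x(\tilde\phi\tilde\phi^\top)$ in the semidefinite order, so $\E_x(\phi^\top A_\phi^{-1}\phi)\le\Tr\{\tilde\cT(\tilde\cT+\lambda)^{-1}\}$. This trace is concave in $\tilde\cT$, so its mean is at most $\cN(\lambda)\lesssim d$.
\end{proof}

\section{Analysis of Algorithm~\ref{alg}}\label{s:alg}

We first work in exact arithmetic. Fix the value of $\beta$ at the start of an epoch, and write $\E(z\mid x)=\fs(x)+e(x)$. Let $t=[F_\beta(x)]_1-\fs(x)\in[-2,2]$. Then $e(x)$ equals $t$ minus $\bar c^{-1}$ times the integral of the noise density from $0$ to $t$. By Condition~\ref{c:dens}, that integral is $t$ times a number in $[\underline c\min(1,M_1/2),\,\bar c]$. Hence
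\begin{equation}\label{eq:contr}
|z|\le1+1/\bar c,\qquad \|e\|_2\le\rho\,\|F_\beta-\fs\|_2 .
\end{equation}

\begin{lem}\label{l:teach}
Given $\beta$, each teacher has the form $h=\fs+\Pi_\phi e+u$, where
\begin{gather*}
\|\E u\|_2^2\lesssim\eta,\qquad \E\|u\|_2^2\lesssim\eta+\frac{\lambda d+\|e\|_2^2}L,\\
\E u(x)^2\lesssim\{f_\lambda(x)-\fs(x)\}^2+\frac{d+\|e\|_2^2/\lambda}L\quad\text{for all }x.
\end{gather*}
\end{lem}

\begin{proof}
Put $f=\fs+e$ and condition on $\phi$. Let $v_t$ be the value of $\gamma-\gamma_\phi(f)$ after $t$ updates in line~6. The vector passed to $\Solve$ is $A_\phi v_t+\xi_t$, where $\xi_t$ is a centred average of $K$ i.i.d.\ terms given $v_t$. Split the residual as
\[
\gamma^\top\phi-z=v_t^\top\phi+(\Pi_\phi f-f)+(f-z).
\]
Since $\phi^\top A_\phi^{-1}\phi\le4/\lambda$, $K\ge L/\lambda$, and $z$ is bounded,
\[
\E\big(\|\xi_t\|_{A_\phi^{-1}}^2\mid v_t,\phi\big)\le\frac CL\big(\|v_t\|_{A_\phi}^2+Y\big),\qquad
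Y=\|\Pi_\phi f-f\|_2^2+\lambda\,\E_x(\phi^\top A_\phi^{-1}\phi).
\]
By Lemma~\ref{l:rf}(c),(d) and \eqref{eq:basic}, $\E Y\lesssim\lambda d+\|e\|_2^2$.

Let $a_t^2=\E(\|v_t\|_{A_\phi}^2\mid\phi)$. Because $\delta\le1/8$ and $L\ge\ell^2$, inequality \eqref{eq:step} gives $a_{t+1}\le a_t/2+C\sqrt{Y/L}$. Also $a_0\le\|f\|_2\lesssim1$ and $2^{-T}\le N^{-2}$. Therefore
\begin{equation}\label{eq:vT}
\E\|v_T\|_{A_\phi}^2\lesssim(\lambda d+\|e\|_2^2)/L .
\end{equation}
The noise is centred and $H$ is independent of it, so $\E(v_{t+1}\mid\phi)=\{I-\E(H\mid\phi)A_\phi\}\E(v_t\mid\phi)$. Lemma~\ref{l:solve} and Jensen's inequality then give
\begin{equation}\label{eq:vbias}
\|\E(v_T\mid\phi)\|_{A_\phi}\le\delta^Ta_0\lesssim N^{-2}.
\end{equation}

Now $u=(\Pi_\phi\fs-\fs)+v_T^\top\phi$. For any $v$ we have $\|v^\top\phi\|_2\le\|v\|_{A_\phi}$ and $\{v^\top\phi(x)\}^2\le4\|v\|_{A_\phi}^2/\lambda$. The first claim follows from \eqref{eq:vbias} and Lemma~\ref{l:rf}(b). The other two follow from \eqref{eq:basic}, \eqref{eq:vT} and Lemma~\ref{l:rf}(c).
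\end{proof}

\begin{prop}\label{p:alg}
Fix $w$ with $|w|\le N$, and $\psi$ of dimension at most $2L$ with $\|\psi\|\le3$. Algorithm~\ref{alg} reads $O(\ell^4d^{2r\alpha+1})$ observations and stores $O(\ell^4b)$ bits between observations. Its output satisfies
\[
\E\|\hat f-\fs\|_2^2\lesssim\eta+\cE,\qquad
\cE=\cE(w,\psi)=\min_\beta\{\|F_\beta-\fs\|_2^2+\eta\|\beta\|^2\}.
\]
\end{prop}

\begin{proof}
\emph{One epoch.} Let $A=\E_x(\psi\psi^\top)+\eta$, and let $\beta^*$ attain $\cE$. Then
\[
A(\beta-\beta^*)=\E_x\{(F_\beta-\fs)\psi\}+\eta\beta .
\]
Condition on $\beta$. The teachers are then i.i.d.; let $\bar h$ be their average. The vector in line~8 is $g=A(\beta-\beta^*)+\xi'+\xi''$, where $\xi'=-\E_x\{(\bar h-\fs)\psi\}$. Given the teachers, $\xi''$ is a centred average of $MK$ independent terms. The choice of $M$ and $K$ ensures that
\begin{equation}\label{eq:MK}
\frac{\lambda d}{LM}\le\eta,\qquad \frac1{MK}\le\frac\eta{\ell d}.
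\end{equation}

For every $f\in L^2$ we have $\|\E_x(f\psi)\|_{A^{-1}}\le\|f\|_2$. An average of the contractions $\Pi_\phi$ is a contraction. Thus, by Lemma~\ref{l:teach} and \eqref{eq:MK},
\[
(\E\|\xi'\|_{A^{-1}}^2)^{1/2}\le\|e\|_2+\|\E u\|_2+(\E\|u\|_2^2/M)^{1/2}
\le(1+C/\ell)\|e\|_2+C\sqrt\eta .
\]
Next, the function $\Lambda=\psi^\top A^{-1}\psi$ satisfies $\Lambda\le9/\eta$ and $\E_x\Lambda\le2L$. Write $F_\beta-h=(F_\beta-\fs)-\Pi_\phi e-u$, and apply the pointwise bound of Lemma~\ref{l:teach}. Use $\E_x\Lambda\le2L$ for the constant term of that bound, and $\Lambda\le9/\eta$ for all other terms. This gives
\begin{align*}
\E\|\xi''\|_{A^{-1}}^2&\le\frac{\E\,\E_x\{(F_\beta-h)^2\Lambda\}}{MK}
\lesssim\frac\eta{\ell d}\Big\{\frac{\|F_\beta-\fs\|_2^2+\|e\|_2^2+\eta}\eta+d+\frac{\|e\|_2^2}\lambda\Big\}\\
&\lesssim\ell^{-1}\big(\|F_\beta-\fs\|_2^2+\eta\big),
\end{align*}
where the last step uses \eqref{eq:contr} and $\eta\le\lambda$.

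\emph{Iteration.} Let $a_t^2$ be the mean of $\|\beta-\beta^*\|_A^2$ after $t$ epochs. We have $\|F_\beta-\fs\|_2\le\|\beta-\beta^*\|_A+\sqrt\cE$. Combining the two bounds above with \eqref{eq:step} and \eqref{eq:contr}, we obtain for $N\ge N_0$
\begin{equation}\label{eq:rec}
a_{t+1}\le\{\delta+(1+\delta)(\rho+C\ell^{-1/2})\}a_t+C\sqrt{\eta+\cE}
\le\frac{1+\rho}2\,a_t+C\sqrt{\eta+\cE}.
\end{equation}
Also $a_0^2\le10\|\beta^*\|^2\le10N\cE$ and $\{(1+\rho)/2\}^T\le N^{-2}$. Hence $a_T^2\lesssim\eta+\cE$. Clipping to $[-1,1]$ does not increase the error.

\emph{Observations.} An epoch reads $O(\ell MK+1/\eta)$ observations, and
\[
MK\lesssim\ell d/\eta+L/\lambda\lesssim\ell d^{2r\alpha+1}+\ell^2d^{2r+\alpha}\lesssim\ell^2d^{2r\alpha+1}.
\]
The last step uses $(2r-1)(\alpha-1)\ge0$. There are $O(\ell)$ epochs.

\emph{Rounding.} The state consists of $O(1)$ vectors of length at most $2L$. Within an epoch, the stored $\beta$ determines the bounded function $z$ exactly, and all remaining operations are affine. The inner steps of $\Solve$ are nonexpansive. A complete update in line~6 or line~8 multiplies magnitudes and earlier errors by $O(N)$, because $\|H\|\le N$. A teacher starts from zero and makes $O(\ell)$ updates, and so does $\beta$. All stored numbers and all amplification factors within an epoch are therefore at most $e^{O(\ell^2)}$. There are $O(N)$ rounding times. So $O(\ell^2)$ bits per coordinate keep the result of each epoch within distance $\eta$ of its exact execution from the same stored $\beta$. This changes only the constant $C$ in \eqref{eq:rec}. The state has $O(L\ell^2)=O(\ell^4b)$ bits.
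\end{proof}

If $\PP_X$ is known, take $b=J=d$ and $w=0$, and let $\psi$ consist of the first $\lceil d\rceil$ coordinates of $\Phi$ in the eigenbasis of $\Sigma$. Then $\cE\lesssim\eta$, so the risk $d^{-2r\alpha}$ costs $O(\ell^4d)$ bits per link.

\section{Proof of Theorem~\ref{thm:up}}\label{s:up}

\subsection{Protocol I}

We first show that the final projection $Q$ satisfies
\begin{equation}\label{eq:land}
\E\|Q\fs\|_\cH^2\lesssim\nu^{2r-1}.
\end{equation}
This is trivial if $J=1$. Otherwise, ignore the cap on the number of landmarks for the moment. Let $Q_t$ be the projection after $t$ candidates, let $X_t=\E Q_t$, and let $\bar\Sigma=\E\{\Phi(\bar x)\otimes\Phi(\bar x)\}$. An acceptance subtracts from $Q_t$ the projection onto $Q_t\Phi(\bar x)$. The acceptance probability cancels the normalization of this projection, so
\[
X_{t+1}=\E(Q_t-Q_t\bar\Sigma Q_t)\preceq X_t-X_t\bar\Sigma X_t
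\preceq X_t^{1/2}(I+X_t^{1/2}\bar\Sigma X_t^{1/2})^{-1}X_t^{1/2}.
\]
For invertible $X_t$, the last expression is $(X_t^{-1}+\bar\Sigma)^{-1}$. By continuity it is monotone in $X_t$ on all positive semidefinite operators. Induction from $X_0\preceq I$ gives $X_t\preceq(I+t\bar\Sigma)^{-1}$.

Rounding moves $\Phi(x)$ by at most $N^{-1/2}$, so $\Sigma\preceq2\bar\Sigma+2/N$. Consequently
\[
X_t\preceq3(I+t\Sigma)^{-1}\qquad(t\le N).
\]
Taking $t=\lceil J^\alpha\rceil$ and using \eqref{eq:basic} proves \eqref{eq:land} for the uncapped procedure.

The expected number of acceptances is at most
\[
\sum_{t<\lceil J^\alpha\rceil}\{2\Tr(\Sigma X_t)+2/N\}\lesssim1+\sum_{1\le t<\lceil J^\alpha\rceil}t^{1/\alpha-1}\lesssim J .
\]
The argument holds from any initial projection. By Markov's inequality, there is an integer $m_0=O(J)$ such that, from any state, at least $m_0$ further acceptances occur with probability at most $1/2$. By the strong Markov property, the cap is reached with probability at most $e^{-c\ell^2}$. This proves \eqref{eq:land}.

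The map $\psi=(\psi_0,\phi)$ has dimension at most $2L$ and norm at most $\sqrt5$. The function $(I-Q)\fs$ is a linear combination of the coordinates of $\psi_0$, with coefficient norm at most $1$. Apply Lemma~\ref{l:rf}(a) to $Q\fs$. Since $\eta\le\lambda_b$,
\[
\E\,\cE(0,\psi)\lesssim\eta+\lambda_b\,\E\|Q\fs\|_\cH^2\lesssim\eta .
\]
Proposition~\ref{p:alg} gives the risk bound, and the observations suffice for $N\ge N_0$. The net has at most $(3N^{5/2})^p$ points, so the landmarks take $O(\ell^3pJ)$ bits. Each link of the spanning tree carries the landmarks once, the state at most twice, and $\beta$ once. This proves (a).\qed

\subsection{Protocol II}

Each agent reserves at most half of its observations. The $\ell$ rounds read $O(\ell^5d^{2r\alpha+1})$ observations, which is at most $N/2$ for $N\ge N_0$. They send $O(\ell^5b)$ bits per link. It remains to bound the risk.

\emph{The reserved batches.} Let $\cG$ be the event that every reserved batch satisfies
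\begin{equation}\label{eq:G}
\tfrac12(\Sigma+\nu)\preceq\hat\Sigma+\nu\preceq\tfrac32(\Sigma+\nu),\qquad
\Tr\{\hat\Sigma(\Sigma+\nu)^{-1}\}\le CJ .
\end{equation}
We use the following inequality of \citet{hsu2012}. Suppose that $Y_1,\dots,Y_{n_0}$ are i.i.d.\ centred symmetric matrices with $\|Y_i\|\le a$, $\|\E Y_i^2\|\le a$ and $\Tr\E Y_i^2\le aa'$. Then the largest eigenvalue of their average exceeds $\sqrt{2at/n_0}+at/(3n_0)$ with probability at most $a't/(e^t-t-1)$. The bound is free of the dimension, and it extends to $\cH$ by finite-dimensional projection.

Apply it, with both signs, to the centred version of $v\otimes v$, where $v=(\Sigma+\nu)^{-1/2}\Phi(x)$. Here we may take $a=1/\nu$, $a'=N$, $n_0\ge\ell^2/\nu$ and $t=c\ell^2$. The trace in \eqref{eq:G} is an average of variables in $[0,1/\nu]$ with mean $\cN(\nu)\lesssim J$, so the scalar Chernoff bound controls it. After a union bound over the batches, $\PP(\cG^c)$ is negligible.

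Consider the \emph{ideal} run, in which every agent is given agent~1's copy of $\mathsf w$. The actual run coincides with it unless step (c) fails somewhere along the ideal run. All outputs lie in $[-1,1]$. It therefore suffices to bound the ideal risk and to show that such a failure has negligible probability.

\emph{Decoding.} Fix a round $t$ and an agent $j\ge2$. Condition on the reserved batches and the earlier rounds, and suppose that $\cG$ holds. Let $\hat\Sigma$ be the operator of agent $j$. By \eqref{eq:proj} and \eqref{eq:G},
\[
\langle\theta_t,(I+\hat\Sigma/\nu)^{-1}\theta_t\rangle_\cH\le6s^2 .
\]
So $\|\theta_t\|_\cH^2\le12Ns^2$, and the component of $\theta_t$ orthogonal to the eigenvectors with eigenvalue above $\nu$ has squared norm at most $12s^2$. Hence some $\theta'\in\cC_j$ satisfies $\|\theta_t-\theta'\|_\cH\le4s$. By \eqref{eq:G}, $\Tr\{\hat\Sigma(\hat\Sigma+\nu)^{-1}\}\lesssim J$. There are thus $O(J)$ eigenvalues above $\nu$, and $\log|\cC_j|\lesssim J\ell\le b$.

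Put $a=\|\theta_t-\theta'\|_\cH/\sigma\le4\sqrt b$. Under $\Gamma_{\theta_t}$, the variable $\log(\mathrm d\Gamma_{\theta_t}/\mathrm d\Gamma_{\theta'})$ has law $N(a^2/2,a^2)$. Since $\bar\Gamma_j\ge\Gamma_{\theta'}/|\cC_j|$, we have $\log(\mathrm d\Gamma_{\theta_t}/\mathrm d\bar\Gamma_j)(\mathsf w)\le C\ell b$ except with probability $e^{-\ell^2/2}$.

For each fixed label $\mathsf m_0$, apply \eqref{eq:pml} with $P'=\bar\Gamma_j\times\delta_{\mathsf m_0}$ on the event $\{\mathsf m=\mathsf m_0\}$. Summing over $\mathsf m_0$ bounds the probability of failure by
\[
\E\min\Big\{1,\ 2^{-L}\frac{\mathrm d\Gamma_{\theta_t}}{\mathrm d\bar\Gamma_j}(\mathsf w)\Big\}
\le e^{-\ell^2/2}+2^{-\ell^2b}e^{C\ell b}.
\]
This remains negligible after a union bound over agents and rounds.

\emph{The ideal risk.} Now let $\hat\Sigma$ belong to agent~1's $t$-th batch, and let $\Delta_t$ be the average of $(f_{t-1}-\fs)^2$ over that batch. In the ideal run the batch is independent of $f_{t-1}$, so $\E\Delta_t=\E\|f_{t-1}-\fs\|_2^2$.

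On $\cG$, the function $\fs$ is feasible in \eqref{eq:proj}, by \eqref{eq:basic} and \eqref{eq:G}. Projection onto a closed convex set is nonexpansive. Hence $v=\theta_t-\fs$ satisfies
\[
\langle v,\hat\Sigma v\rangle_\cH\le\Delta_t,\qquad \langle v,(I+\hat\Sigma/\nu)^{-1}v\rangle_\cH\le8s^2 .
\]
Since $1\le u+(1+u)^{-1}$ for $u\ge0$, it follows that $\|v\|_\cH^2\le\Delta_t/\nu+8s^2$ on $\cG$. On every outcome $\|\theta_t\|_\cH\le2\sqrt N$, so
\[
\E\|\theta_t-\fs\|_\cH^2\lesssim s^2+\nu^{-1}\E\|f_{t-1}-\fs\|_2^2 .
\]

Before clipping, the anchor is $\theta_t+\sigma W$, where $W$ is a Gaussian process with covariance $k$ that is independent of $\theta_t$. Since $\sigma\le1$, clipping at $N$ has a negligible effect in mean square. Moreover,
\[
\sigma^2\,\E\langle W,(\cT+\lambda_b)^{-1}W\rangle=\sigma^2\cN(\lambda_b)\lesssim s^2 .
\]
Apply Lemma~\ref{l:rf}(a) conditionally to $\fs-\theta_t-\sigma W$, and then apply Proposition~\ref{p:alg}. Because $\lambda_bs^2=\eta\le\lambda_b$,
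\[
\E\|f_t-\fs\|_2^2\lesssim\eta+\lambda_b\big(\E\|\theta_t-\fs\|_\cH^2+s^2\big)
\lesssim\eta+\frac{\lambda_b}\nu\,\E\|f_{t-1}-\fs\|_2^2 .
\]
Here $\lambda_b/\nu=(J/b)^\alpha\le1/\ell$. For $N\ge N_0$ the recursion contracts by a factor of at most $e^{-1}$. After $\ell$ rounds the risk is $O(\eta+1/N)=O(\eta)$. This proves (b).\qed

\section{Proof of Theorem~\ref{thm:rate}}

The zero function has risk at most $1$. If $n\ge\ell^6$, an agent can run Protocol~I on its own data, with $J=1$ and $d=(n/\ell^6)^{1/(2r\alpha+1)}$. By Proposition~\ref{p:alg} it has enough observations. In either case $\fR\le\ell^Cn^{-\kappa}$.

If $B\le\ell^7$, the zero function also gives the remaining bounds. Otherwise set
\[
b=B/\ell^6,\qquad J=\max\big[1,\ b/p,\ \min\{b/\ell,\ (n/\ell^4)^{1/\alpha}\}\big].
\]
Then $\min(B,\,n^{1/\alpha}+B/p)/(2\ell^7)\le J\le b$. Use Protocol~I if one of the first two entries attains the maximum, and Protocol~II otherwise. For $N\ge N_0$, the chosen protocol sends at most $B$ bits per link.

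If $\ell^6d^{2r\alpha+1}\le N$, Theorem~\ref{thm:up} gives the risk $O\{(bJ^{2r-1})^{-\alpha}\}$. If not, decrease $J$ towards $1$ until equality holds. Should $J$ reach $1$ first, switch to Protocol~I and decrease $b$ until equality holds. The budget is still respected, and the risk is $O\{(N/\ell^6)^{-\kappa}\}$. This proves the bound on $\fR$.

For $\fR_\con$, omit the local estimator and the third entry of $J$. Only Protocol~I and the zero function are then used.\qed

\section{Proof of Theorem~\ref{thm:low}}

Fix an agent of degree $D$, and put $B'=DB$. Its output is a function of $U$, its own sample, and at most $B'$ bits. We will prove the bound $N^{-\kappa}$ for every budget. If $B'>N^{2/3}$, both $\Psi(B')$ and $\Psi_\con(B')$ are at most $N^{-2\alpha/3}\le N^{-\kappa}$. We may therefore assume that $B'\le N^{2/3}$.

Let $\omega$ be uniform on $\{\pm1\}^S$. We use the following form of Fano's inequality:
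\begin{equation}\label{eq:fano}I(\omega;\hat\omega\mid U)\le S/10\ \text{ nats}\quad\Longrightarrow\quad
\E\,\#\{i:\hat\omega_i\ne\omega_i\}\ge S/4 .
\end{equation}
Indeed, a smaller error would force the information to exceed $S\{\log2-h_2(1/4)\}>S/10$, where $h_2$ is the binary entropy.

Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors. Put $\mathbf c_i=3i\,\mathbf e_p$ and $\gamma_{ii'}=e^{-9(i-i')^2/2}$, so that $\sum_{i'\ne i}\gamma_{ii'}<1/10$. We use $O(N^{2/3})$ centres $\mathbf c_i$, so all points below lie in $\cX$ for $N\ge N_0$. The noise is normal with unit variance and $\tau$-quantile zero. Any covariate mass that is not assigned explicitly is placed at the origin. The constant $c_1>0$ is taken sufficiently small.

Two observations verify Condition~\ref{c:source}.

\emph{Capacity.} Suppose that $\PP_X$ is a mixture of the origin and at most two groups of points, where a group of $t$ points has total mass at most $2^\alpha c_1t^{1-\alpha}$. The contribution of such a group to $\Sigma$ has rank at most $t$. For $j\le t$, its $j$-th eigenvalue is at most $2^\alpha c_1t^{1-\alpha}/j\le2^\alpha c_1j^{-\alpha}$. Weyl's inequality gives $\mu_{2j+1}\le\mu_{2j}\le2^{\alpha+1}c_1j^{-\alpha}$. Since $\mu_1\le1$, we get $\mu_j\le j^{-\alpha}$ for all $j$.

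\emph{Source.} Let $f=\sum_ia_ik(x_i,\cdot)$, where the $x_i$ are distinct and each has mass at least $\pi$. Then $f=\cT g$ with $\|g\|_2^2\le\sum_ia_i^2/\pi$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_j\frac{\langle f,e_j\rangle^2}{\mu_j^{2r}}\le\|f\|_\cH^{2(2-2r)}\Big(\sum_ia_i^2/\pi\Big)^{2r-1}.
\end{equation}
Thus a kernel section becomes smooth once the design has an atom at its centre. An agent that has not seen the atom gains nothing from this smoothness.

\subsection{Hidden Atoms}

Set $q=\min(p-1,20B')$, $I_0=\lceil20B'/q\rceil$ and $S=I_0q$. Then $20B'\le S\le40B'$ and $I_0\lesssim1+B'/p$. Index $\omega$ by pairs $(i,l)$ with $i\le I_0$ and $l\le q$. The design has two groups:
\begin{itemize}[nosep]
\item the $2S$ \emph{probes} $\mathbf c_i\pm\mathbf e_l$, each with mass $\pi_0=c_1S^{-\alpha}$;
\item the $I_0$ \emph{hidden atoms} $\mathbf u_i=\mathbf c_i+q^{-1/2}\sum_l\omega_{il}\mathbf e_l$, each with mass $\pi\le c_1I_0^{-\alpha}$.
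\end{itemize}
The target is
\[
f_\omega=a\sum_ik(\mathbf u_i,\cdot),\qquad a^2=\pi^{2r-1}/(2I_0).
\]
Since $k(\mathbf u_i,\mathbf u_{i'})\le\gamma_{ii'}$, we have $\|f_\omega\|_\cH^2\le2I_0a^2$. The right side of \eqref{eq:holder} is then at most $1$, so Condition~\ref{c:source} holds.

At the probes,
\begin{equation}\label{eq:probe}
f_\omega(\mathbf c_i\pm\mathbf e_l)=a\sum_{i'}\gamma_{ii'}\exp\big(-1\pm\omega_{i'l}/\sqrt q\big).
\end{equation}
The difference between the two values has sign $\omega_{il}$ and magnitude at least $a/(2\sqrt q)$. Let $\hat\omega_{il}$ be the sign of the same difference for the agent's output $\hat f$, with ties broken arbitrarily. Each wrong sign contributes at least $\pi_0a^2/(8q)$ to $\|\hat f-f_\omega\|_2^2$. Whenever the hypothesis of \eqref{eq:fano} holds, we obtain
\begin{equation}\label{eq:hid}
\E\|\hat f-f_\omega\|_2^2\gtrsim\frac{S\pi_0a^2}q\asymp(B')^{-\alpha}\pi^{2r-1}.
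\end{equation}

\emph{Consensus protocols.} Fix $U$, and write an input as $(\mathsf a,\mathsf b)$, where $\mathsf a$ is the sample of our agent and $\mathsf b$ is the rest. Suppose that $(\mathsf a,\mathsf b)$ and $(\mathsf a',\mathsf b')$ produce the same bits on the agent's links. By induction along the schedule, $(\mathsf a,\mathsf b')$ produces these bits too. Our agent has the same output on $(\mathsf a,\mathsf b)$ and $(\mathsf a,\mathsf b')$. Every other agent has the same output on $(\mathsf a,\mathsf b')$ and $(\mathsf a',\mathsf b')$. By consensus, the three outputs coincide.

The output therefore takes at most $2^{B'}$ values given $U$, and $I(\omega;\hat\omega\mid U)\le B'\log2\le S/10$. With $\pi=c_1I_0^{-\alpha}$, \eqref{eq:hid} gives $\fR_\con\gtrsim\Psi_\con(B')$.

\emph{General protocols with $B'\ge n^{1/\alpha}$.} Take $\pi=c_1\min(I_0^{-\alpha},1/n)$, and note that $\pi_0\le c_1/n$. Reveal to the agent the mixture label of each of its observations. The label names the origin, a probe, or the index of a hidden atom, and it is independent of $\omega$.

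Given the label, one covariate carries $I_0\pi q\log2=S\pi\log2$ nats about $\omega$. The response adds at most $\frac12\E\{f_\omega(x)-\bar f\}^2$ nats, for any $\bar f$ that depends only on the label. The value $f_\omega(0)$ does not depend on $\omega$. At a probe, \eqref{eq:probe} varies by $O(a/\sqrt q)$ as $\omega$ varies. At a hidden atom, $|f_\omega|\le2a$. So the response adds
\[
O(S\pi_0a^2/q+I_0\pi a^2)=O(\pi_0+\pi)
\]
nats. The $n$ observations are i.i.d.\ given $\omega$, so their information is subadditive. For small $c_1$,
\[
I(\omega;\hat\omega\mid U)\le B'\log2+n\{S\pi\log2+C(\pi_0+\pi)\}\le S/20+Cc_1S\le S/10 .
\]
In this range $\pi^{-1/\alpha}\lesssim n^{1/\alpha}+B'/p\le2\min(B',\,n^{1/\alpha}+B'/p)$. Hence \eqref{eq:hid} gives $\fR\gtrsim\Psi(B')$.

\subsection{A Fixed Design}

The remaining bounds follow from a standard hypercube construction. Give mass $\pi_0=c_1S^{-\alpha}$ to each point $\mathbf c_i\pm\mathbf e_1$, $i\le S$, and let
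\[
f_\omega=a\sum_{i\le S}\omega_i\{k(\mathbf c_i+\mathbf e_1,\cdot)-k(\mathbf c_i-\mathbf e_1,\cdot)\},\qquad
a^2=\pi_0^{2r-1}/(2S).
\]
Then $f_\omega(0)=0$ and $f_\omega(\mathbf c_i\pm\mathbf e_1)=\pm a(1-e^{-2})\sum_{i'}\gamma_{ii'}\omega_{i'}$. Thus $\omega_if_\omega(\mathbf c_i+\mathbf e_1)\in[a/2,a]$. It follows that $\|f_\omega\|_\cH^2\le2Sa^2$ and $\|f_\omega\|_2^2\le\pi_0^{2r}$, and \eqref{eq:holder} gives the source condition.

Let $\hat\omega_i$ be the sign of $\hat f(\mathbf c_i+\mathbf e_1)$, and take $S=20B'+\lceil n^{1/(2r\alpha+1)}\rceil$. Then
\[
I(\omega;\hat\omega\mid U)\le B'\log2+n\pi_0^{2r}/2\le S/10 .
\]
By \eqref{eq:fano}, the risk is at least $S\pi_0a^2/16$, and
\[
S\pi_0a^2\asymp S^{-2r\alpha}\asymp\min\{(B')^{-2r\alpha},\,n^{-\kappa}\}.
\]
The last expression equals $\Psi(B')$ when $B'\le n^{1/\alpha}$.

Finally, take $S=\lceil N^{1/(2r\alpha+1)}\rceil$. All $N$ observations together carry at most $N\pi_0^{2r}/2\le S/10$ nats about $\omega$. The same argument gives $\fR_\con\ge\fR\gtrsim N^{-\kappa}$ for every budget.\qed

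\end{document}
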